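# Limits of Uniform Regression of Stochastic Processes via Signatures and Other Continuous Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression on the bounded signature of a process $X$ estimates $\mathbb E[f(Y)\,|\,X]$ consistently for each square-integrable test function $f$. We determine when this convergence is uniform in $f$, and show that the answer is the same for every bounded, continuous, universal feature map on path space. Fix a response law $Q$, a countable class of test functions with a square-integrable envelope, and ridge parameters with $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. If the class lies in a Hilbert–Schmidt ellipsoid of $L^2(Q)$, the estimator is uniformly consistent for all joint laws with response law $Q$. If it does not, there is such a law for which the uniform error tends to infinity in probability along a subsequence. For a countable response with probabilities $p_y$, consistency in total variation for all these laws is thus equivalent to $\sum_y\sqrt{p_y}<\infty$. For bounded signatures with any normalisation, and $p_y\ge cy^{-s}$ with $s<2$, we construct a single law that defeats every data-driven choice of a vanishing ridge parameter in the above range. Clipping and renormalising the estimated probabilities then gives, asymptotically, the largest possible error. The proofs use no smoothness of the features.

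**Keywords:** stochastic processes, conditional mean embedding, signature features, kernel ridge regression, uniform consistency, total variation, 2-summing operators

## 1 Introduction

Many uses of regression involve infinitely many conditional expectations at once. A forecast of a trajectory should be accurate at all times, and a generative model should give nearly the right probability to every event. In these tasks the test function on which the estimator does worst may depend on the input, so guarantees for each fixed test function are not enough.

Schell and Alaifari [14] treat regression on a process $X$ as learning the operator $f\mapsto\mathbb E[f(Y)\,|\,X]$. They show that ridge regression on the bounded signature of $X$ is consistent for each square-integrable $f$, whatever the law of $(X,Y)$. For a response with finitely many values, such as the next token of a text, they obtain convergence of the conditional law in total variation [14, (23)]. Their construction leaves the normalisation of the signature and the ridge parameter to the user. Writing $\hat T_n$ for their direct estimator (Algorithm II), we ask:

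$$\textit{over which classes }\mathcal F\textit{ is }\hat T_n\textit{ uniformly consistent, and can other features or better tuning enlarge them?}\tag{1}$$

One source of uniformity is built into their approach, which embeds the response in a Hilbert space and reads off test functions linearly. Suppose that $Y$ has law $Q$ and that, for a single map $q\in L^2(Q;\ell^2)$,

$$f=\langle c_f,q\rangle\quad\text{with}\quad\|c_f\|\le1\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Then one Hilbert-valued regression controls all of $\mathcal F$. Theorem 5.1 shows that *there is no other source*. It concerns countable classes with a square-integrable envelope and prescribed parameters with $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. If (2) fails, then for some joint law with $Y\sim Q$ the uniform error diverges along a subsequence. This holds for every bounded, continuous, universal feature map on path space. It applies to total variation on a countable vocabulary when $\sum_y\sqrt{p_y}=\infty$, to the bounded Lipschitz norm for a uniform response on the square, and to uniform-in-time prediction of a Brownian response.

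Theorem 5.3 shows that tuning does not help either. Take any bounded signature and token probabilities $p_y\ge cy^{-s}$ with $s<2$. There is one joint law under which the estimated conditional probabilities satisfy

$$\sum_y\hat p_n(y\,|\,X)^+\ \ge\ \big(\log(1/\hat\lambda_n)\big)^{(2-s)/5}\quad\text{with probability tending to one}\tag{3}$$

for every data-driven choice $\hat\lambda_n\to0$ that stays above some sequence $\lambda_n$ as before. The choice may even use the true law. The exponent $2$ is optimal, and both theorems also cover early stopping and spectral cut-off.

The difficulty is that a continuous feature map can be arbitrarily rough, as can the normalisations allowed in [14]. We therefore cannot linearise it. Instead, a fixed-point argument produces infinitely many linear functionals of the features whose values can be prescribed freely. We then spread each input along a random five-dimensional affine subspace of these values. This makes the *averaged* features almost affine, and forces the estimator to imitate an affine least squares fit of our choosing.

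Section 2 introduces the estimators and analyses condition (2). Section 3 constructs the linear coordinates on path space, and Section 4 uses them to encode affine regression problems in a process. The two theorems are proved in Section 5. Routine proofs are collected in the Appendix.

We end with the related literature. For ridge regression with $n\lambda_n^2\to\infty$, the sufficiency of (2) follows from the Hilbert-valued consistency theorem of Park and Muandet [11]. Our contribution is the converse and Theorem 5.3. Recent rates for signature regression [2, 7] concern a fixed scalar response. Schölpple and Steinwart [15] use type, cotype and 2-summing operators to decide which function spaces embed in a reproducing kernel Hilbert space. Their obstructions show that certain uniform errors cannot be bounded through a kernel norm, whereas we show that the estimator itself diverges. Local averaging, with its nonnegative weights, behaves differently [16, 5]. The condition $\sum_y\sqrt{p_y}<\infty$ is familiar from the central limit theorem for empirical measures on $\mathbb N$ [6]. Our averaging lemma adapts the energy method of Kaufman [8] and Peres and Schlag [12] for generic projections.

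## 2 Perspectives on Uniform Regression

This section fixes the estimators (Section 2.1), restates (2) as a summing property (Section 2.2), and shows that affine least squares already breaks down when (2) fails (Section 2.3).

### 2.1 Spectral Estimators of the Regression Operator

Let $\mathcal X$ be the Banach space of absolutely continuous paths $x:[0,1]\to\mathbb R^d$ with $x_0=0$, normed by $\|\dot x\|_{L^1}$. Let $\mathcal Y$ be a Polish space. A *feature map* is a Borel map $\Phi$ from $\mathcal X$ to a separable Hilbert space $\mathcal H$ with $\sup\|\Phi\|\le R<\infty$. It is *universal* if the functions $\langle h,\Phi\rangle$, $h\in\mathcal H$, are dense in $L^2(\nu)$ for every Borel probability measure $\nu$ on $\mathcal X$.

For a random pair $(X,Y)$, write $Tf(X)=\mathbb E[f(Y)\,|\,X]$. The training sample consists of $n$ iid copies, marked by superscripts. It is independent of $(X,Y)$, so $X$ serves as a new input. When $(X,Y)$ is built from auxiliary variables, we copy these too. For a real random variable $Z$, put

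$$\hat C=\frac1n\sum_{i=1}^n\Phi(X^{(i)})\otimes\Phi(X^{(i)}),\qquad\hat b(Z)=\frac1n\sum_{i=1}^nZ^{(i)}\Phi(X^{(i)}),\qquad\|Z\|_n^2=\frac1n\sum_{i=1}^n(Z^{(i)})^2.$$

The norm $\|\cdot\|_2$ is the $L^2$-norm with the training sample held fixed. By independence,

$$\mathbb E\big\|\hat b(Z)-\mathbb E[Z\Phi(X)]\big\|^2\le R^2\|Z\|_2^2/n.\tag{4}$$

**Definition 2.1** (cf. [1]). A *regulariser of level* $\lambda>0$ is a Borel function $g:[0,\infty)\to\mathbb R$ with

$$|g(t)|\le\frac2{t+\lambda}\qquad\text{and}\qquad|1-tg(t)|\le\frac{2\lambda}{t+\lambda}.$$

The associated estimator is $\hat T[Z](x)=\langle g(\hat C)\hat b(Z),\Phi(x)\rangle$, and $\hat T_nf:=\hat T[f(Y)]$. A deterministic sequence of levels $(\lambda_n)$ is *admissible* if $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$.

Ridge regression is the case $g(t)=1/(t+\lambda)$. Gradient flow stopped at time $1/\lambda$ is $g(t)=(1-e^{-t/\lambda})/t$, and spectral cut-off is $g(t)=\mathbb 1_{\{t\ge\lambda\}}/t$. Admissibility includes the regime $\lambda_n\to0$, $n\lambda_n^2\to\infty$ of [14]. We need only the following properties of these estimators.

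**Lemma 2.2.** *Let $\Phi$ be universal and $(\lambda_n)$ admissible. There are sample events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ on which, for all $\lambda\ge\lambda_n$, all regularisers of level $\lambda$, all $Z$ and all $h\in\mathcal H$,*

$$\|\hat T[Z]\|_2\le3\|Z\|_n,\tag{5}$$

$$\big\|\hat T[Z]-\langle h,\Phi\rangle\big\|_2\le3\sqrt\lambda\,\|h\|+\frac3{\sqrt\lambda}\,\big\|\hat b\big(Z-\langle h,\Phi(X)\rangle\big)\big\|.\tag{6}$$

*Proof.* See Appendix A.1. □

### 2.2 Test Functions with a Common Hilbert Representation

Let $Q$ be a law on $\mathcal Y$. Let $\mathcal F$ be a countable class of Borel functions whose envelope $F=\sup_{f\in\mathcal F}|f|$ lies in $L^2(Q)$.

**Definition 2.3.** The class $\mathcal F$ is *Hilbertian* for $Q$ if (2) holds $Q$-almost everywhere for some $q\in L^2(Q;\ell^2)$.

Equivalently, $\mathcal F$ lies in a Hilbert–Schmidt ellipsoid, that is, in the image of the unit ball under a Hilbert–Schmidt operator $\ell^2\to L^2(Q)$. Call a finite family $(\psi_i)\subset L^2(Q)$ *Bessel* if $\sum_i\langle\psi_i,h\rangle^2\le\|h\|^2$ for all $h\in L^2(Q)$.

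**Lemma 2.4.** *The class $\mathcal F$ is Hilbertian if and only if $\sum_i\sup_{f\in\mathcal F}\langle f,\psi_i\rangle^2$ is bounded over all Bessel families.*

*Proof.* This is a form of Pietsch's domination theorem; see Appendix A.2. □

**Example 2.5.** The following are verified in Appendix A.3.

(i) For $Q=(p_y)$ on $\mathbb N$, the indicators of finite sets form a Hilbertian class exactly when $\sum_y\sqrt{p_y}<\infty$.

(ii) Let $Q$ be uniform on $[0,1]^k$. Let $\mathcal F$ be countable and uniformly dense in the $1$-Lipschitz functions bounded by $1$. Then $\mathcal F$ is Hilbertian exactly when $k=1$.

(iii) Let $Y$ be a continuous real process on $[0,1]$, and let $\mathcal F$ consist of the evaluations at dyadic times. This class is Hilbertian if $\mathbb EY_0^2<\infty$ and $\mathbb E|Y_t-Y_u|^2\le c|t-u|^{1+\delta}$ for some $c,\delta>0$. It is not Hilbertian for Brownian motion. ◆

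### 2.3 Affine Prediction outside an Ellipsoid

For a square-integrable random vector $V$, let $\Pi_V$ be the orthogonal projection in $L^2(\mathbb P)$ onto the affine functions of $V$.

**Proposition 2.6.** *Suppose that $\mathcal F$ is not Hilbertian and $\|F\|_{L^2(Q)}\le1$. For every $M\ge1$ there are a finite class $\mathcal F'\subseteq\mathcal F$ and a random vector $V$ with finitely many values, jointly distributed with $Y\sim Q$, such that*

$$\mathbb P\Big(\max_{f\in\mathcal F'}|\Pi_Vf(Y)|\ge M\Big)\ge1-1/M.$$

*Proof.* Centring a Bessel family leaves it Bessel. The constants removed contribute at most $\sum_i(\int\psi_i\,dQ)^2\le1$ to the sum in Lemma 2.4. Hence there are a centred Bessel family $(\psi_i)$ and a finite $\mathcal F'$ for which

$$L^2:=\sum_i\max_{f\in\mathcal F'}\langle f,\psi_i\rangle^2$$

is as large as we like. Discard the indices whose term is zero.

Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be an orthonormal basis of the span of the $\psi_i$. Put $a_i=\int\psi_i\varphi\,dQ$ and $b_f=\int f\varphi\,dQ$. The seminorm $|v|_*=\max_{f\in\mathcal F'}|\langle v,b_f\rangle|$ on $\mathbb R^r$ satisfies $\sum_i|a_i|_*^2=L^2$, and $\sum_ia_ia_i^\top\le\mathrm{Id}$.

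Independently of $Y$ and of each other, draw $U$ uniformly from $[-1,1]$ and an index $I$ with $\mathbb P(I=i)=|a_i|_*^2/L^2$. Then $\xi=ULa_I/|a_I|_*$ is centred, with covariance $\frac13\sum_ia_ia_i^\top$. Let $\zeta$ be an independent centred Gaussian vector with covariance $\mathrm{Id}-\operatorname{Cov}\xi$, and set $V=\varphi(Y)+\xi+\zeta$. This vector is centred with covariance $2\,\mathrm{Id}$, so

$$\Pi_Vf(Y)=\int f\,dQ+\tfrac12\langle V,b_f\rangle.$$

Conditionally on everything but $U$, we have $V=v+Uv'$ with $|v'|_*=L$. The set $\{u:|v+uv'|_*\le t\}$ has diameter at most $2t/L$, so $\mathbb P(|V|_*\le t)\le t/L$. Take $t=2(M+2)$ and $L\ge2Mt$. Then $\max_{\mathcal F'}|\Pi_Vf(Y)|>M+1$ with probability at least $1-1/(2M)$.

Finally, $\operatorname{Cov}V$ is invertible, so each $\Pi_Vf(Y)$ depends continuously on $V$ in $L^2$. A sufficiently close approximation of $V$ with finitely many values therefore has the stated property. □

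## 3 Time-Dependent Data and Linear Coordinates

We recall the bounded signature (Section 3.1) and show that every continuous universal feature map has infinitely many freely adjustable linear coordinates (Section 3.2).

### 3.1 Bounded Signature Transforms

For $x\in\mathcal X$ and a word $\mathsf w$ in the letters $0,\dots,d$, let $S_{\mathsf w}(x)$ be the corresponding iterated integral of $(t,x_t)$. The letter $0$ stands for time. A feature normalisation [3], [14, Definition 3.18] yields the *bounded signature*

$$\Phi(x)=\big(\rho(x)^{|\mathsf w|}S_{\mathsf w}(x)\big)_{\mathsf w}\in\ell^2,\tag{7}$$

where $\rho:\mathcal X\to(0,\infty)$ is continuous. The map $\Phi$ is bounded, continuous and universal [14, Lemma 3.17, Corollary 4.6]. We assume nothing further about $\rho$.

### 3.2 A Hilbert Cube of Linear Coordinates

**Proposition 3.1.** *Let $\Phi$ be a continuous universal feature map. There are $\ell_0,\ell_1,\ldots\in\mathcal H$ and a Borel map $\sigma:[-1,1]^{\mathbb N}\to\mathcal X$, with values in a compact set, such that for all $u$,*

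$$\langle\ell_0,\Phi(\sigma(u))\rangle=1\qquad\text{and}\qquad\langle\ell_i,\Phi(\sigma(u))\rangle=u_i\quad(i\ge1).$$

*If $\Phi$ is a bounded signature, one can arrange that $\|\ell_i\|\le e^{c_\Phi(i+1)^2}$ for a constant $c_\Phi$.*

*Proof.* Let $P_i$ be the orthonormal Legendre polynomials on $[0,1]$. For $z\in[-1,1]^{\mathbb N_0}$, let $x(z)$ be the path whose first component has derivative $\sum_i2^{-i}z_iP_i$ and whose other components vanish. This is a homeomorphism of the cube onto a compact set $\mathcal K\subset\mathcal X$.

The functions $\langle h,\Phi\rangle$ are dense in $C(\mathcal K)$. Indeed, if a nonzero signed measure $\mu$ annihilated them, then $d\mu/d|\mu|$ would be orthogonal to a dense subspace of $L^2(|\mu|)$. Approximating $2z_i$ to within $1$, we find $\ell_i$ such that $G_i(z)=\langle\ell_i,\Phi(x(z))\rangle$ satisfies

$$G_i(z)\ge1\ \text{ if }z_i=1,\qquad G_i(z)\le-1\ \text{ if }z_i=-1.\tag{8}$$

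We now use the Poincaré–Miranda argument. Given $u\in[-1,1]^{\mathbb N_0}$, send $z$ to the point whose $i$th coordinate is $z_i+u_i-G_i(z)$, clipped to $[-1,1]$. This continuous self-map of the Hilbert cube has a fixed point $z$, by Schauder's theorem.

If $|z_i|<1$, then $G_i(z)=u_i$. If $z_i=1$, then $G_i(z)\le u_i\le1$, and (8) forces equality. The case $z_i=-1$ is symmetric. Thus $G=(G_i)$ maps a compact set continuously onto $[-1,1]^{\mathbb N_0}$. Such a map has a Borel right inverse, for instance the lexicographically least preimage. Fixing $u_0=1$ and composing with $x(\cdot)$ gives $\sigma$.

For (7), we use the identities

$$S_{0^k10^{i-k}}(x)=\int_0^1\frac{t^k(1-t)^{i-k}}{k!\,(i-k)!}\,dx^1_t,\qquad P_i(t)=\sqrt{2i+1}\sum_{k=0}^i(-1)^{i-k}\binom ik^2t^k(1-t)^{i-k}.$$

They show that $\tilde\ell_i=\sqrt{2i+1}\,i!\sum_k(-1)^{i-k}\binom ik\,0^k10^{i-k}$ satisfies

$$\langle\tilde\ell_i,\Phi(x(z))\rangle=\rho(x(z))^{i+1}2^{-i}z_i,\qquad\|\tilde\ell_i\|\le\sqrt{2i+1}\,i!\,2^i.$$

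Hence $\ell_i=2^i(\min_{\mathcal K}\rho)^{-i-1}\tilde\ell_i$ satisfies (8) and the asserted bound. □

## 4 Encoding Affine Regression Problems in a Process

The map $\Phi\circ\sigma$ is known only to be bounded and measurable. Section 4.1 shows that its averages over a generic affine subspace nevertheless behave like a twice differentiable function. Section 4.2 applies this at infinitely many scales simultaneously.

### 4.1 Averaging over Random Affine Subspaces

Fix a smooth probability density $\chi$ supported in $[-\frac1{12},\frac1{12}]$. Let $\theta:\mathbb R^5\to\mathbb R^r$ be the random affine map $\theta(a)=\theta_0+\sum_{i=1}^5a_i\theta_i$ whose $6r$ coefficients are iid with density $\chi$. Let $A$ be uniform on $[0,1]^5$. We write $|\cdot|_1$ for the $\ell^1$-norm.

**Lemma 4.1.** *Let $\Psi:[0,1]^5\times\mathbb R^r\to\mathcal H$ be Borel with $\|\Psi\|\le R$. Suppose that $(V,Z)$, $A$ and $\theta$ are independent, that $|V|_1\le v$, and that $Z$ is integrable with $\mathbb EZ=0$ and $\mathbb E[ZV]=0$. Then for all $\varepsilon>0$,*

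$$\mathbb E\,\Big\|\mathbb E\big[Z\,\Psi(A,\theta(A)+\varepsilon V)\,\big|\,\theta\big]\Big\|^2\le c_0R^2(\varepsilon v)^4(\mathbb E|Z|)^2,$$

*where $c_0$ depends only on $\chi$.*

*Proof.* Let $\bar\chi$ be the product density of $\theta$, and let $(A',V',Z')$ be an independent copy of $(A,V,Z)$. The left side equals $\mathbb E[ZZ'H_{A,A'}(\varepsilon V,\varepsilon V')]$, where

$$H_{a,a'}(y,y')=\int\big\langle\Psi(a,\theta(a)+y),\Psi(a',\theta(a')+y')\big\rangle\,\bar\chi(\theta)\,d\theta.$$

Fix $a\ne a'$ and set $\tau(t)=\langle t-a',a-a'\rangle/|a-a'|^2$. This affine function equals $1$ at $a$ and $0$ at $a'$. Its six coefficients have $\ell^1$-norm at most $2\sqrt5/|a-a'|$. Define $\tau'$ by exchanging $a$ and $a'$. Translating $\theta$ by the affine map $\tau y+\tau'y'$ gives

$$H_{a,a'}(y,y')=\int\big\langle\Psi(a,\theta(a)),\Psi(a',\theta(a'))\big\rangle\,\bar\chi(\theta-\tau y-\tau'y')\,d\theta.$$

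Thus $H_{a,a'}$ is smooth. A fourth-order partial derivative of $\bar\chi$ affects at most four factors, so its $L^1$-norm is bounded independently of $r$. All fourth-order partial derivatives of $H_{a,a'}$ are therefore bounded by $c_\chi R^2|a-a'|^{-4}$.

The variable $Z$ annihilates affine functions of $V$, and $Z'$ annihilates affine functions of $V'$. We may therefore subtract from $H_{a,a'}$ its first-order Taylor polynomial at $0$ in $y$, and then do the same in $y'$. The remainder is at most $c_\chi R^2|a-a'|^{-4}|y|_1^2|y'|_1^2$ in absolute value. The claim follows because $\mathbb E|A-A'|^{-4}<\infty$ in dimension five. □

### 4.2 One Process for All Scales

Fix $\sigma$ and $(\ell_i)$ as in Proposition 3.1. Let $V_j\in\mathbb R^{r_j}$, $j\ge1$, be independent random vectors with finitely many values, independent of $A$. Put

$$K_j=\max\{\|\ell_i\|:0\le i\le5+r_1+\dots+r_j\}.$$

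**Proposition 4.2.** *Let $\varepsilon_j,v_j>0$ satisfy $|V_j|_1\le v_j$ and $\varepsilon_jv_j\le\frac12$. Let $\mathcal Z_j$ be a finite nonempty set of functions of $V_j$ with $L^2$-norm at most $1$. There is a compactly supported process $X$, which is a Borel function of $(A,V_1,V_2,\dots)$, with the following property. For every $j$ and every $Z\in\mathcal Z_j$, with $\Pi_{V_j}Z=\alpha+\langle\beta,V_j\rangle$, there is $h_Z\in\mathcal H$ such that*

$$\Pi_{V_j}Z=\langle h_Z,\Phi(X)\rangle,\qquad\|h_Z\|\le K_j\big(|\alpha|+2|\beta|_1/\varepsilon_j\big),\tag{9}$$

$$\big\|\mathbb E[(Z-\Pi_{V_j}Z)\Phi(X)]\big\|\le\sqrt{2c_0}\,R\,j\,|\mathcal Z_j|^{1/2}(\varepsilon_jv_j)^2.\tag{10}$$

*Proof.* Draw independent affine maps $\theta^j:\mathbb R^5\to\mathbb R^{r_j}$ as above, and set

$$B_j=\theta^j(A)+\varepsilon_jV_j\in[-1,1]^{r_j},\qquad X=\sigma(A,B_1,B_2,\dots).$$

Fix the maps $\theta^j$. The constant $1$ and the coordinates of $A$ and $B_j$ are the functionals $\ell_i$ evaluated at $\Phi(X)$. Each coordinate of $\varepsilon_jV_j=B_j-\theta^j(A)$ is therefore a functional of $\Phi(X)$ of norm at most $2K_j$. This gives (9).

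For (10), fix $j$ and the maps $\theta^i$ with $i\ne j$. Let $\Psi(a,b)$ be the expectation of $\Phi(X)$ over $(V_i)_{i\ne j}$ when $A$ and $B_j$ are replaced by $a$ and $b$. Extend it by zero for $b\notin[-1,1]^{r_j}$. Lemma 4.1 applies to $Z-\Pi_{V_j}Z$. Consequently

$$\sum_j\frac1{j^2|\mathcal Z_j|(\varepsilon_jv_j)^4}\sum_{Z\in\mathcal Z_j}\big\|\mathbb E[(Z-\Pi_{V_j}Z)\Phi(X)\,|\,\theta^1,\theta^2,\dots]\big\|^2$$

has expectation at most $c_0R^2\sum_jj^{-2}<2c_0R^2$. Choose a realisation of the maps for which the sum is at most $2c_0R^2$. □

Together, (6), (9) and (10) say that for $\varepsilon_j^4\ll\lambda\ll\varepsilon_j^2$ the estimator acts on $\mathcal Z_j$ as the projection $\Pi_{V_j}$. The features reproduce the affine part cheaply and barely detect the rest.

## 5 Uniform Consistency and Its Failure

Section 5.1 answers (1) for prescribed levels and all continuous universal feature maps. Section 5.2 treats data-driven levels for bounded signatures.

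### 5.1 The Exact Range of Uniform Consistency

**Theorem 5.1.** *Let $\Phi$ be a continuous universal feature map on $\mathcal X$. Let $Q$ be a law on $\mathcal Y$, and $\mathcal F$ a countable class with envelope in $L^2(Q)$. Let $(\lambda_n)$ be admissible, let $\hat T_n$ use a regulariser of level $\lambda_n$, and put*

$$\Delta_n=\sup_{f\in\mathcal F}|\hat T_nf(X)-Tf(X)|.$$

*(i) If $\mathcal F$ is Hilbertian, then $\|\Delta_n\|_2\to0$ in probability for every law of $(X,Y)$ with $Y\sim Q$.*

*(ii) Otherwise there are a law of $(X,Y)$, with $Y\sim Q$ and $X$ compactly supported, and a subsequence along which $\Delta_n\to\infty$ in probability.*

*Proof.* (i) With $q=(q_a)$ as in (2), we have $\Delta_n^2\le\sum_a|\hat T_nq_a(X)-Tq_a(X)|^2$ almost surely. Fix $\delta>0$. By universality there are $h_a\in\mathcal H$, all but finitely many zero, such that $D_a=Tq_a(X)-\langle h_a,\Phi(X)\rangle$ satisfies $\sum_a\|D_a\|_2^2\le\delta^2$.

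Put $N_a=q_a(Y)-Tq_a(X)$, so that $\mathbb E[N_a\Phi(X)]=0$. Apply (5) to $D_a$, and (6) to $\langle h_a,\Phi(X)\rangle+N_a$. With (4), this gives

$$\mathbb E\big[\mathbb 1_{\mathcal E_n}\|\Delta_n\|_2\big]\le3\sqrt{\lambda_n}\Big(\sum_a\|h_a\|^2\Big)^{1/2}+4\delta+\frac{3R\|q\|_{L^2(Q;\ell^2)}}{\sqrt{n\lambda_n}}.$$

Let $n\to\infty$ and then $\delta\to0$.

(ii) We may assume that $\|F\|_{L^2(Q)}\le1$.

*Construction.* Let $Y_0\sim Q$, let $V_0$ be constant, and put $m_0=1$ and $w_1=\frac12$. At step $j\ge1$, set

$$d_j=5+3\sum_{0\le i<j}\sqrt{m_i},\qquad M_j=2jd_j/w_j.$$

Proposition 2.6 with $M=M_j$ supplies a finite class $\mathcal F_j$ and a pair $(Y_j,V_j)$. Let $m_j$ be the number of values of $V_j$, and put $w_{j+1}=w_j/(2|\mathcal F_j|)$. Then $\sum_{j\ge1}w_j\le1$ and $\sum_{i>j}w_i\le1/|\mathcal F_j|$. Set $w_0=1-\sum_{j\ge1}w_j$.

Take the pairs $(Y_j,V_j)$, the vector $A$ and an index $J$ with $\mathbb P(J=j)=w_j$ to be independent. Then $Y=Y_J$ has law $Q$. Put $Z_{j,f}=\mathbb E[f(Y_j)\,|\,V_j]$. Let $X$ be given by Proposition 4.2, with $\mathcal Z_j=\{Z_{j,f}:f\in\mathcal F_j\}$ and $\varepsilon_j=\lambda_{n_j}^{1/3}$. The increasing sequence $(n_j)$ is chosen below, large enough that $\varepsilon_jv_j\le\frac12$ and $\varepsilon_j\le1$.

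*Decomposition.* Conditioning on $(A,V_1,V_2,\dots)$ gives

$$f(Y)=\sum_{i\ge0}w_iZ_{i,f}+N_f,\qquad\mathbb E[N_f\Phi(X)]=0,\qquad\|N_f\|_2\le1.$$

Fix $j$, and take $n=n_j$ and $\lambda=\lambda_n$. Note that $\Pi_{V_j}Z_{j,f}=\Pi_{V_j}f(Y_j)$. For $f\in\mathcal F_j$, write

$$\hat T_nf(X)=w_j\Pi_{V_j}f(Y_j)+E_f^{=}+E_f^{<}+E_f^{>},$$

where

$$E_f^{=}=\hat T[w_jZ_{j,f}+N_f]-w_j\Pi_{V_j}Z_{j,f},\qquad E_f^{<}=\hat T\Big[\sum_{i<j}w_iZ_{i,f}\Big],\qquad E_f^{>}=\hat T\Big[\sum_{i>j}w_iZ_{i,f}\Big].$$

By (4), (6), (9) and (10),

$$\mathbb E\Big[\mathbb 1_{\mathcal E_n}\sum_{f\in\mathcal F_j}\|E_f^{=}\|_2\Big]\le C_j\Big(\frac{\sqrt\lambda}{\varepsilon_j}+\frac{\varepsilon_j^2}{\sqrt\lambda}+\frac1{\sqrt{n\lambda}}\Big)=C_j\Big(2\lambda^{1/6}+\frac1{\sqrt{n\lambda}}\Big).$$

Here $C_j$ depends only on $\Phi$ and the first $j$ steps of the construction, and not on the sequence $(n_i)$. Choose $n_j$ so large that the right side is at most $1$.

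Next, (5) gives

$$\mathbb E\Big[\mathbb 1_{\mathcal E_n}\sum_{f\in\mathcal F_j}\|E_f^{>}\|_2\Big]\le3|\mathcal F_j|\sum_{i>j}w_i\le3.$$

For the earlier steps, expand $Z_{i,f}$ over the values $v$ of $V_i$. This gives

$$\sup_f|E_f^{<}|\le\sum_{i<j}\sum_v\mathbb E[F(Y_i)\,|\,V_i=v]\;\big|\hat T[\mathbb 1_{\{V_i=v\}}]\big|.$$

By (5) and Cauchy–Schwarz, the expectation of this bound on $\mathcal E_n$ is at most $3\sum_{i<j}\sqrt{m_i}$. Finally, $\mathbb E\sup_f|Tf(X)|\le1$.

*Conclusion.* These four bounds show that

$$\Delta_{n_j}\ge w_j\max_{f\in\mathcal F_j}|\Pi_{V_j}f(Y_j)|-\Gamma_j,\qquad\Gamma_j\ge0,\qquad\mathbb E[\mathbb 1_{\mathcal E_{n_j}}\Gamma_j]\le d_j.$$

Proposition 2.6 and Markov's inequality now give

$$\mathbb P(\Delta_{n_j}\ge jd_j)\ge1-1/M_j-1/j-\mathbb P(\mathcal E_{n_j}^c)\longrightarrow1.\qquad\square$$

Combining the theorem with Example 2.5 gives the following.

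**Corollary 5.2.** *Let $\Phi$ and $\hat T_n$ be as in Theorem 5.1. Consider convergence in probability for all joint laws with the stated response law.*

*(i) For $Y\sim(p_y)$ on $\mathbb N$, the estimated conditional law converges in total variation if and only if $\sum_y\sqrt{p_y}<\infty$.*

*(ii) For $Y$ uniform on $[0,1]^k$, it converges in the bounded Lipschitz norm if and only if $k=1$.*

*(iii) The estimate of $\mathbb E[Y_t\,|\,X]$ converges uniformly over dyadic $t$ under the moment conditions of Example 2.5 (iii). It need not do so if $Y$ is Brownian motion.*

### 5.2 Data-Driven Regularisation on a Countable Vocabulary

The law in Theorem 5.1 (ii) depends on $(\lambda_n)$, so one might hope to avoid its bad scales by tuning. For signatures, the bound on $\|\ell_i\|$ in Proposition 3.1 lets us make the bad scales overlap.

Let $\mathcal Y=\mathbb N$. Write $p(y\,|\,X)=\mathbb P(Y=y\,|\,X)$ and $\hat p_n(y\,|\,X)=\hat T_n\mathbb 1_{\{y\}}(X)$. These estimates can be negative. A common repair, used in least squares probabilistic classification [17], is

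$$\tilde p_n(y\,|\,X)=\hat p_n(y\,|\,X)^+\Big/\sum_{y'}\hat p_n(y'\,|\,X)^+,$$

defined arbitrarily when the denominator vanishes.

**Theorem 5.3.** *Let $\Phi$ be a bounded signature with an arbitrary feature normalisation. Let $(p_y)$ be a law on $\mathbb N$ with $p_y\ge cy^{-s}$ for all $y$, where $c>0$ and $s<2$. There is a law of $(X,Y)$, with $Y\sim(p_y)$ and $X$ compactly supported, that has the following property.*

*Let $(\lambda_n)$ be any admissible sequence. Let levels $\hat\lambda_n\ge\lambda_n$, and regularisers of these levels, be chosen measurably from the training sample, with $\hat\lambda_n\to0$ in probability. Then (3) holds, and in probability,*

$$\sum_y|\hat p_n(y\,|\,X)-p(y\,|\,X)|\to\infty\qquad\text{and}\qquad\sum_y|\tilde p_n(y\,|\,X)-p(y\,|\,X)|\to2.$$

*Proof.* Summability of $(p_y)$ forces $s>1$. Put $\gamma=6/5$ and

$$I_j=\mathbb N\cap[\gamma^j,\gamma^{j+1}),\qquad r_j=|I_j|,\qquad\pi_j=c\gamma^{-s(j+1)},\qquad w_j=\frac{p_1}{2j^2},$$

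$$t_j=(3/2)^j,\qquad\varepsilon_j=e^{-t_j},\qquad v_j=r_j+(2\pi_j)^{-1/2}.$$

Fix $j_0\ge1$ such that $r_j\ge1$, $2r_j\pi_j\le1$ and $\varepsilon_jv_j\le\frac12$ for all $j\ge j_0$. Only these indices are used. Note that $r_j\asymp\gamma^j$, that $\pi_j\le p_y$ for $y\in I_j$, and that $\sum_jw_j<p_1$.

*Construction.* Let $\xi_j$ be uniform on $\{-1,1\}^{I_j}$. Let $U_j\in\mathbb R^{I_j}$ equal each signed unit vector $\pm e_y$ with probability $\pi_j$, and $0$ otherwise. Let $J=j$ with probability $w_j$, and $J=0$ with the remaining probability. These variables, $A$ and a further token $Y_0$ are all independent.

Define the response as follows:

- if $J=j\ge j_0$ and $U_j=e_y$, put $Y=y$;
- if $J=j\ge j_0$ and $U_j$ is none of the vectors $e_y$, put $Y=1$;
- if $J=0$, put $Y=Y_0$.

The first two cases give each token $y$ mass at most $p_y$. We can therefore choose the law of $Y_0$ so that $Y\sim(p_y)$.

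Set $V_j=\xi_j+(2\pi_j)^{-1/2}U_j$. It is centred with covariance $2\,\mathrm{Id}$. For $y\in I_j$, the variable

$$Z_y=\mathbb P(Y=y\,|\,A,(V_i)_i)=w_j\,\mathbb P(U_j=e_y\,|\,V_j)+\mathbb P(J=0,Y_0=y)$$

depends only on $V_j$. Since $\mathbb E[V_j\mathbb 1_{\{Y=y\}}]=w_j\sqrt{\pi_j/2}\,e_y$, we have

$$L_y:=\Pi_{V_j}Z_y=\Pi_{V_j}\mathbb 1_{\{Y=y\}}=p_y+w_j\sqrt{\pi_j/8}\;V_{j,y}.\tag{11}$$

Let $X$ be given by Proposition 4.2 with $\mathcal Z_j=\{Z_y:y\in I_j\}$.

*Every small level is a bad level.* Proposition 3.1 gives $\log K_j=O(\gamma^{2j})$, which is $o(t_j)$ because $\gamma^2<3/2$. By (9) and (10), uniformly in $y\in I_j$, we have $L_y=\langle h_y,\Phi(X)\rangle$ with

$$\|h_y\|\le e^{t_j+o(t_j)},\qquad\big\|\mathbb E[(\mathbb 1_{\{Y=y\}}-L_y)\Phi(X)]\big\|\le e^{-2t_j+o(t_j)}.$$

Since $\frac54t_{j+1}=\frac{15}8t_j$, every sufficiently small $\lambda$ determines a unique $j=j(\lambda)\ge j_0$ with

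$$\tfrac54t_j\le\tfrac12\log(1/\lambda)<\tfrac{15}8t_j.\tag{12}$$

Let $\eta_j$ be the sum over $y\in I_j$ of the norm of $\hat b(\mathbb 1_{\{Y=y\}}-L_y)$ minus its mean. It does not depend on $\lambda$, and $\mathbb E\eta_j\le Rr_j/\sqrt n$ by (4). On $\mathcal E_n$, inequality (6) gives, simultaneously for all small $\lambda\ge\lambda_n$ and all regularisers of level $\lambda$,

$$\sum_{y\in I_j}\|\hat p_n(y\,|\,X)-L_y\|_2\le e^{-t_j/8+o(t_j)}+3\lambda_n^{-1/2}\eta_j,\qquad j=j(\lambda).\tag{13}$$

For large $n$ we have $\lambda_n\ge1/n$, so only indices with $t_j\le\log n$ occur in (13). The sum of $r_j$ over these indices is $O(\sqrt{\log n})$, again because $\gamma^2<3/2$. Hence

$$\mathbb E\Big[\lambda_n^{-1/2}\sum_{j:\,t_j\le\log n}\eta_j\Big]=O\Big(\sqrt{\frac{\log n}{n\lambda_n}}\Big)\longrightarrow0.$$

As $j(\hat\lambda_n)\to\infty$ in probability, the left side of (13) at $\lambda=\hat\lambda_n$ tends to zero in probability.

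*Conclusion.* Condition on the training sample, which fixes $j=j(\hat\lambda_n)$. At the new input, $V_{j,y}\ge1$ for all but at most one of the tokens with $\xi_{j,y}=1$. By the law of large numbers, at least $r_j/3$ tokens therefore have $V_{j,y}\ge1$, with probability tending to one. Now (11) and (13) give, with probability tending to one,

$$\sum_y\hat p_n(y\,|\,X)^+\ge\tfrac13r_jw_j\sqrt{\pi_j/8}-1\ge c'j^{-2}\gamma^{j(1-s/2)}$$

for a constant $c'>0$. We have $\gamma^j=t_j^\kappa$ with $\kappa>2/5$, since $\gamma^5>(3/2)^2$. Also $\log(1/\hat\lambda_n)<4t_j$ by (12). This proves (3). The first limit follows because $p(\cdot\,|\,X)$ has total mass one.

For the second limit, fix a finite set $B\subset\mathbb N$. By (5), $\sum_{y\in B}|\hat p_n(y\,|\,X)|$ is bounded in probability. Together with (3), this gives $\tilde p_n(B\,|\,X)\to0$ in probability. The total error is at most $2$ and at least $2\big(p(B\,|\,X)-\tilde p_n(B\,|\,X)\big)$. Letting $B\uparrow\mathbb N$ completes the proof. □

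**Remark 5.4** (Scope). By Corollary 5.2, a Zipf law $p_y\asymp y^{-s}$ with $s>2$ is learned in total variation under every admissible sequence. The exponent in Theorem 5.3 is therefore optimal. At $s=2$, each prescribed admissible sequence fails for some law, but we have not settled whether data-driven tuning can succeed. We also do not treat levels below the admissible range, or the additional smoothing of the response in Algorithm I of [14]. ◆

**Remark 5.5** (Two Ways Around the Obstruction). Total variation consistency for every $(p_y)$ can be restored by nonlinear post-processing or by giving up continuity.

(i) Project $\hat p_n(\cdot\,|\,X)$ orthogonally in $\ell^2(\mathbb N)$ onto the subprobability vectors. Theorem 5.1 (i) with $q(y)=e_y$ gives convergence in $\ell^2$, which the projection preserves. Scheffé's argument upgrades it to convergence in $\ell^1$.

(ii) Take nested finite partitions $\mathcal P_k$ that generate the Borel sets of $\mathcal X$. Use the universal feature map $\Phi(x)=(2^{-k}\mathbb 1_B(x))_{k\ge0,\,B\in\mathcal P_k}$. Form the Gram matrix of the new input (index $0$) and the training inputs, and add $n\lambda$ to its diagonal. The result is strictly ultrametric, so its inverse $M$ is diagonally dominant with nonpositive off-diagonal entries [9]. The ridge weights $-M_{0i}/M_{00}$ are thus nonnegative and sum to at most one. The proof of Theorem 5.1 (i) does not use continuity, so Scheffé's argument applies again. Continuity therefore cannot be dropped from Theorem 5.1 (ii). ◆

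## References

[1] F. Bauer, S. Pereverzev and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity*, 23:52–72, 2007.

[2] C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.

[3] I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. *J. Mach. Learn. Res.*, 23(176):1–42, 2022.

[4] J. Diestel, H. Jarchow and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

[5] C. Dombry, T. Modeste and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. Preprint, 2023.

[6] M. Durst and R. M. Dudley. Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probab. Math. Statist.*, 1:109–115, 1980.

[7] B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

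[8] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

[9] S. Martínez, G. Michon and J. San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM J. Matrix Anal. Appl.*, 15:98–106, 1994.

[10] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 127:111–119, 2017.

[11] J. Park and K. Muandet. Regularised least-squares regression with infinite-dimensional output space. arXiv:2010.10973, 2020.

[12] Y. Peres and W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 102:193–251, 2000.

[13] A. Rudi, G. D. Canas and L. Rosasco. On the sample complexity of subspace learning. *Advances in Neural Information Processing Systems*, 26, 2013.

[14] A. Schell and R. Alaifari. Nonparametric regression of stochastic processes via signatures. SAM Research Report 2023-45, ETH Zurich, revised May 2024.

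[15] M. Schölpple and I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? arXiv:2312.14711, 2023.

[16] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 5:595–620, 1977.

[17] M. Yamada, M. Sugiyama, G. Wichern and J. Simm. Improving the accuracy of least-squares probabilistic classifiers. *IEICE Trans. Inf. Syst.*, E94-D:1337–1340, 2011.

## Appendix A Further Proofs

### A.1 Proof of Lemma 2.2

Let $C=\mathbb E[\Phi(X)\otimes\Phi(X)]$, which is nonzero by universality. We use a standard consequence of Bernstein's inequality for operators [13, 10]. There is an absolute constant $c_1$ such that, for $0<\delta<1$, $n\ge2$ and

$$c_1R^2n^{-1}\log(n/\delta)\le\lambda\le\|C\|,$$

the inequality $C+\lambda\le2(\hat C+\lambda)$ holds with probability at least $1-\delta$. Taking $\delta=1/n$ shows that the events $\mathcal E_n=\{C\le2(\hat C+\lambda_n)\}$ have probability tending to one. On $\mathcal E_n$, for all $\lambda\ge\lambda_n$ and $u\in\mathcal H$,

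$$\|\langle u,\Phi\rangle\|_2\le\sqrt2\,\|(\hat C+\lambda)^{1/2}u\|.$$

For $u=g(\hat C)\hat b(Z)$, the right side is at most $2\sqrt2\,\|(\hat C+\lambda)^{-1/2}\hat b(Z)\|$. The last norm is at most $\lambda^{-1/2}\|\hat b(Z)\|$. It is also at most $\|Z\|_n$, because $|\langle\hat b(Z),u'\rangle|\le\|Z\|_n\|\hat C^{1/2}u'\|$ for all $u'$. This proves (5), and (6) for $h=0$.

If $Z=\langle h,\Phi(X)\rangle$, then $\hat b(Z)=\hat Ch$, and

$$\big\|(\hat C+\lambda)^{1/2}(g(\hat C)\hat C-\mathrm{Id})h\big\|\le2\sqrt\lambda\,\|h\|.$$

The general case of (6) follows by linearity. □

### A.2 Proof of Lemma 2.4

If (2) holds and $(\psi_i)$ is Bessel, then

$$\sum_i\sup_f\langle f,\psi_i\rangle^2\le\sum_i\Big\|\int\psi_iq\,dQ\Big\|^2\le\int\|q\|^2dQ.\tag{14}$$

Conversely, boundedness of the sums says that the operator $h\mapsto(\langle f,h\rangle)_{f\in\mathcal F}$ from $L^2(Q)$ to $\ell^\infty(\mathcal F)$ is 2-summing. By Pietsch's theorem [4, Theorem 2.12], there is a finite measure $\mu$ on the unit ball of $L^2(Q)$ such that

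$$\sup_f\langle f,h\rangle^2\le\int\langle\psi,h\rangle^2\mu(d\psi)\qquad\text{for all }h.$$

The right side is the quadratic form of a positive trace-class operator $\sum_a\gamma_a\,\phi_a\otimes\phi_a$ with $(\phi_a)$ orthonormal. Hence each $f$ equals $\sum_ac_{f,a}\sqrt{\gamma_a}\,\phi_a$ with $\|c_f\|\le1$. Take $q=(\sqrt{\gamma_a}\,\phi_a)_a$. □

### A.3 Verification of Example 2.5

Let $\phi_1,\dots,\phi_m$ be orthonormal. The functions $2^{-m/2}\sum_i\epsilon_i\phi_i$, indexed by $\epsilon\in\{-1,1\}^m$, form a Bessel family. For a Hilbertian class, (14) therefore gives

$$2^{-m}\sum_\epsilon\sup_f\Big(\sum_i\epsilon_i\langle f,\phi_i\rangle\Big)^2\le\sum_i\Big\|\int\phi_iq\,dQ\Big\|^2\le\int\|q\|^2dQ.\tag{15}$$

(i) Discard the tokens with $p_y=0$, and take $\phi_y=p_y^{-1/2}\mathbb 1_{\{y\}}$ for $y$ in a finite set $B$. The left side of (15) is at least $\frac14(\sum_{y\in B}\sqrt{p_y})^2$, which proves necessity. Conversely, if $\Sigma=\sum_y\sqrt{p_y}<\infty$, then (2) holds with $q(y)=\Sigma^{1/2}p_y^{-1/4}e_y$ and $c_f=\Sigma^{-1/2}(f(y)p_y^{1/4})_y$.

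(ii) For $k=1$, write $f(y)=f(0)+\int_0^1f'(t)\mathbb 1_{\{t<y\}}\,dt$ and take $q(y)=\sqrt2\,(1,\mathbb 1_{[0,y]})\in\mathbb R\oplus L^2[0,1]$.

For $k\ge2$, fix a nonzero $1$-Lipschitz function $\psi$ on the unit cube that is bounded by $1$, has mean zero and vanishes on the boundary. Divide the cube into $N^k$ equal subcubes. Place a translate $\psi_i$ of $N^{-1}\psi(N\,\cdot)$ on each, and put $\phi_i=\psi_i/\|\psi_i\|_2$. Every sum $\sum_i\epsilon_i\psi_i$ is $1$-Lipschitz and bounded by $1$, so the left side of (15) is at least $\|\psi\|_2^2N^{k-2}$.

Each $\phi_i$ has mean zero on its subcube. The middle term of (15) is therefore at most $\int\|q-q_N\|^2dQ$, where $q_N$ averages $q$ over the subcubes. This tends to zero as $N\to\infty$, a contradiction.

(iii) The Faber–Schauder expansion at a dyadic time reads

$$Y_t=(1-t)Y_0+tY_1+\sum_{j\ge0}\sum_{k<2^j}D_{jk}\Lambda_{jk}(t).$$

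Here the tent functions $\Lambda_{jk}$ have height one and, for fixed $j$, disjoint interiors of support. The moment condition gives $\mathbb ED_{jk}^2=O(2^{-j(1+\delta)})$. Thus $q=(Y_0,Y_1,(2^{j\delta/4}D_{jk})_{j,k})$ is square-integrable. The coefficient vector of $Y_t$ has squared norm at most $1+\sum_j2^{-j\delta/2}$, and rescaling gives (2).

For Brownian motion, the Wiener integrals $\phi_{jk}$ of the normalised Haar functions are orthonormal, and $\sup_t\langle Y_t,\phi_{jk}\rangle^2=2^{-j-2}$. The sum over $k<2^j$ and $j\ge0$ diverges, so (14) cannot hold. □
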